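\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Limited Resumption in the Staged Pandora's Box:\\ An Inverse-Square Law for Matroids and Gross Substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal staged search may pause and resume a candidate at almost every stage. We ask how much is lost when each candidate may be visited only $k$ times and several candidates may be kept at the end. If the sets that can be kept form a matroid, an explicit price policy retains a fraction $1-3\pi^2/(2k^2)$ of the optimal net utility. If the kept set is valued by any gross-substitutes function, it retains $1-16\pi^2/k^2$. Neither bound depends on the number of candidates, the number kept, the ladder lengths or the reading laws, and the exponent is optimal. The main tool is an inequality that limits, over the whole pool, how often candidates can be kept against thresholds that usually exclude them. Gross substitutability cannot be weakened to submodularity: with pairwise penalties, no fixed number of visits guarantees any positive fraction of the optimum.
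\end{abstract}

\section{Introduction}
\label{sec:intro}

Returning to a paused candidate is free in the staged Pandora's box of \citet{vu2026}, and their index policy uses this freedom without limit. It leaves a candidate as soon as another has a larger index, so two similar training runs may alternate at every checkpoint. Vu et al.\ show that forbidding all returns can lower the value, and they bound that loss from below. This leaves a basic question: how many returns does a good policy need?

We ask it for searches that may keep several results, such as one model per task, a shortlist subject to quotas, or models assigned to deployment slots. The competition facing a candidate then depends on which others have succeeded. Different candidates compete at unrelated scales, and each may compete at many scales. Moreover, utility is reward minus cost, and the two can nearly cancel. A schedule that slightly inflates the costs can therefore lose the whole value.

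Nevertheless a bounded number of visits suffices. Let $V^\star$ be the optimal utility and $V_k$ the optimum with at most $k$ visits to each candidate. We prove (Theorem~\ref{thm:main})
\[
V_k\ge\Bigl(1-\frac{3\pi^2}{2k^2}\Bigr)V^\star\ \text{ for matroids},\qquad
V_k\ge\Bigl(1-\frac{16\pi^2}{k^2}\Bigr)V^\star\ \text{ for gross substitutes}.
\]
Each candidate receives $k$ prices, and a visit advances it until its index falls below the current price or its result is ready to keep. The prices are equally spaced in a sum of two angles. One angle describes the candidate's value when it is kept, and the other describes the threshold it must beat.

\subsection{Contributions}

The paper gives (i) the two guarantees above, with explicit prices; (ii) a threshold inequality for gross substitutes (Lemma~\ref{lem:budget}), which removes all dependence on the size and scale of the instance; (iii) a matching exponent, so that $\Theta(\varepsilon^{-1/2})$ visits per candidate are necessary and sufficient for relative loss $\varepsilon$ in the worst case (Proposition~\ref{prop:rate}); and (iv) a submodular family on which every fixed number of visits fails (Theorem~\ref{thm:groups}).

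\subsection{Related work}
\label{sec:related}

Reservation indices originate with \citet{weitzman1979}. Our accounting of costs by overshoots of the index follows \citet{weber1992} and \citet{kleinberg2016}, applied to the recursion of \citet{vu2026}. Search under matroid constraints with unrestricted resumption is solved by \citet{singla2018} and \citet{gupta2019}. The price adjustment in our policy is that of \citet{kelso1982}. We claim none of these ingredients as new.

Search with one visit is known to reduce to prophet inequalities \citep{kleinberg2016,gupta2019}. When one item is kept and the order may be chosen, the sharp prophet ratio is the Hill--Kertz constant $0.745\ldots$ \citep{peng2026,singhal2026}. For matroids, \citet{yan2011} obtains $1-1/e$, and \citet{esfandiari2026} obtain $0.6767$ for identically distributed values. Our matroid bound exceeds all these constants from $k=8$ on. We know of no earlier guarantee that tends to one uniformly over matroids. For bandits with a hard budget, \citet{gupta2011} show that preemption can be essential, and \citet{farias2008} study policies that never return.

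Our rounding step is closest to auctions with few possible bids. For one item and a fixed number of bidders with values in $[0,1]$, \citet{blumrosen2007} prove an additive loss $O(k^{-2})$ and a matching lower bound; see also \citet{wilson1989} and \citet{blumrosen2006}. We use their observation that a rounding error is both unlikely and small, and Proposition~\ref{prop:rate} transfers their two-bidder example to ladders. The new step is a relative bound that is uniform over laws, pool sizes and gross-substitutes environments. The inequality behind it is related in spirit to the bounds on sums of matroid thresholds in \citet{kleinberg2012}. \citet{alaei2022} study descending auctions of identical units with $k$ common prices. Their arXiv version states a single-item ratio $1-e^{-k}$, which is incompatible with the two-bidder lower bound just cited; we do not use it.

\paragraph{Organization.}
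Section~\ref{sec:setting} sets out the model. Section~\ref{sec:main} constructs the policy and proves its guarantee. Section~\ref{sec:limits} gives the two lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

\section{The Staged Pandora's Box with Limited Visits}
\label{sec:setting}

\paragraph{Arms and covered calls.}
We use the per-arm model of \citet{vu2026}. There are $N$ candidates, or \emph{arms}, with independent paths and finite ladders. Advancing an arm costs $c(s)$, a function of its own stage and history $s$, and reveals its next reading. Readings are bounded, costs are positive and bounded, and a paused arm does not change. Put $\tilde Y_t$ equal to the reading at stage $t$ if that stage is collectable, and to $-\infty$ otherwise. Arms without a collectable stage are discarded.

We need one result from that paper \citep[Definition~1 and Lemma~1]{vu2026}. Along an arm's path $s_0,s_1,\ldots$ there are indices $G(s_t)$, determined by the current state, and bounded path variables $W(s_t),Z(s_t)$ such that, while a collectable stage remains,
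\begin{equation}
\begin{gathered}
W(s_t)=\max\{\tilde Y_{t+1},Z(s_{t+1})\},\qquad Z(s_t)=\min\{G(s_t),W(s_t)\},\\
\E[(W(s_t)-G(s_t))^+\mid s_t]=c(s_t).
\end{gathered}
\label{eq:recursion}
\end{equation}
Once none remains, all three equal $-\infty$. The \emph{covered call value} $Z_i$ is $Z(s_0)$ for arm $i$. The vector $Z=(Z_1,\ldots,Z_N)$ has independent bounded coordinates.

\paragraph{Kept sets and visits.}
Let $g:2^{[N]}\to\mathbb R\cup\{-\infty\}$ satisfy $g(\varnothing)=0$. For a vector $p$ write $p(A)=\sum_{i\in A}p_i$ and
\[
f(p)=\max_{A\subseteq[N]}\{g(A)+p(A)\}.
\]
A set attaining this maximum is a \emph{maximizer} for $p$. When the search stops, let $M_i$ be arm $i$'s best collectable reading ($-\infty$ if none) and $K$ the total cost. The utility of a policy is $\E[f(M)-K]$, and $V^\star$ is its supremum.

A \emph{visit} is a maximal block of consecutive advances of one arm. We write $V_k$ for the supremum over possibly randomized policies that visit each arm at most $k$ times.

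In the \emph{matroid case}, $g$ is zero on the independent sets of a matroid and $-\infty$ elsewhere. Allowing at most one arm gives the problem of Vu et al., with utility measured from the initial incumbent. There $V_1$ is their no-return value.

\begin{assumption}[Gross substitutes]\label{assm:gs}
For all sets $A,B$ and every $i\in A\setminus B$,
\[
g(A)+g(B)\le\max\Bigl\{g(A-i)+g(B+i),\ \max_{j\in B\setminus A}\bigl[g(A-i+j)+g(B+i-j)\bigr]\Bigr\}.
\]
\end{assumption}

This is $M^\natural$-concavity, the exchange form of gross substitutability \citep{fujishige2003,murota2003}. It covers matroids, convex charges for the number of arms kept, and optimal assignments of kept arms to distinct slots with arm--slot bonuses. It is in force until the end of Section~\ref{sec:main}.

Taking $B=\varnothing$ gives $g(A)\le g(A-i)+g(\{i\})$. An arm with $g(\{i\})=-\infty$ is thus never kept and can be discarded. For the other arms, move the constant $g(\{i\})$ from $g$ into the readings. We may therefore assume $g(\{i\})=0$. Then $g$ is nonincreasing, $f(0)=0$ and $f(p)=f(p^+)$.

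\paragraph{Thresholds.}
For $p\in\mathbb R^N$ define
\[
f_i^0(p)=\max_{A\not\ni i}\{g(A)+p(A)\},\qquad
f_i^1(p)=\max_{A\not\ni i}\{g(A+i)+p(A)\},\qquad
\tau_i(p)=f_i^0(p)-f_i^1(p).
\]
The \emph{threshold} $\tau_i(p)$ is nonnegative and does not depend on $p_i$, and
\begin{equation}
f(p)=f_i^0(p)+(p_i-\tau_i(p))^+.
\label{eq:kink}
\end{equation}
Arm $i$ lies in every maximizer if $p_i>\tau_i(p)$, in none if $p_i<\tau_i(p)$, and in some but not all at equality. We use Assumption~\ref{assm:gs} only through the normalization above and the following standard consequence.

\begin{proposition}[Threshold properties]\label{prop:threshold}
If $p\le p'+t\one$ with $t\ge0$, then $\tau_i(p)\le\tau_i(p')+t$. In particular, $\tau_i$ is nondecreasing.
\end{proposition}
\begin{proof}
Let $B$ attain $f_i^0(p)$ and let $C$ attain $f_i^1(p')$. Apply Assumption~\ref{assm:gs} with $A=C+i$. Its first alternative gives $f_i^0(p)+f_i^1(p')\le f_i^1(p)+f_i^0(p')$. Under the second, for some $j\in B\setminus C$,
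\begin{align*}
f_i^0(p)+f_i^1(p')&\le[g(B-j+i)+p(B-j)]+[g(C+j)+p'(C+j)]+p_j-p_j'\\
&\le f_i^1(p)+f_i^0(p')+t.\qedhere
\end{align*}
\end{proof}

\section{Main Results}
\label{sec:main}

\subsection{Calls and the price policy}

Let $M(s)$ be the best collectable reading in an arm's history $s$. To \emph{call} the arm at price $r$ is to advance it as long as $G(s)\ge r$ and $G(s)>M(s)$. The arm \emph{accepts} if the call ends with $M(s)\ge r$, and \emph{refuses} otherwise. A call uses at most one visit.

\begin{lemma}[Value of calls]\label{lem:calls}
We have $V^\star\le\E f(Z)$. Suppose a policy advances arms only by calls, calls each arm at decreasing prices, and never calls an arm that has accepted. Then arm $i$ accepts a price $r$ exactly when $Z_i\ge r$. The policy's utility is at least $\E[g(I)+Z(I)]$, where $I$ is the set of arms that accept.
\end{lemma}
\begin{proof}
Along one arm's path put $H_t=\max\{M(s_t),Z(s_t)\}$ and $e_t=(W(s_t)-G(s_t))^+$, with $e_t=0$ if $G(s_t)=-\infty$. By \eqref{eq:recursion}, $H_0=Z_i$ and $H_{t+1}=\max\{M(s_t),W(s_t)\}$. Hence $H_{t+1}\le H_t+e_t$, with equality if $G(s_t)>M(s_t)$.

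For any policy, let $E_i$ be the sum of $e_t$ over the advances made on arm $i$. Given the search history, an arm's remaining path has the law determined by its own state. So \eqref{eq:recursion} gives $\E\sum_iE_i\le\E K$, with equality if all advances are made at finite indices. Since $M_i\le Z_i+E_i$ and $E_i\ge0$, we have $f(M)\le f(Z)+\sum_iE_i$. This proves the first claim.

Now consider a policy of the stated kind. Because prices decrease, a call at $r$ leaves the arm at the first stage $\sigma$ with $G(s_\sigma)<r$ or $G(s_\sigma)\le M(s_\sigma)$. For $t<\sigma$ we have $H_{t+1}=H_t+e_t$, and $e_t>0$ forces $H_t=G(s_t)\ge r$.

If $Z_i<r$, it follows that all these $e_t$ vanish and $M(s_\sigma)\le H_\sigma=Z_i<r$. If $Z_i\ge r$, then $H_\sigma\ge r$. Since $Z(s_\sigma)\le G(s_\sigma)$, either stopping condition gives $M(s_\sigma)=H_\sigma$, so the arm accepts. Thus $M_i=Z_i+E_i$ on $I$ and $E_i=0$ off $I$. Keeping $I$ yields $\E[g(I)+M(I)-K]=\E[g(I)+Z(I)]$.
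\end{proof}

\paragraph{Removing atoms.}
A policy may draw independent uniforms $\xi_i\in[0,\eta]$ and add $\xi_i$ to each price of arm $i$. The answers are then governed by the atomless variables $Z_i-\xi_i\le Z_i$, and $\E f(Z-\xi)\ge\E f(Z)-N\eta$. As $\eta>0$ is arbitrary, we assume for the rest of this section that each $Z_i$ is atomless.

\paragraph{The policy.}
Give arm $i$ a nonempty list of at most $k$ nonnegative prices, the smallest being its \emph{cutoff} $q_i$. To break ties, put $\zeta_j=2^{-j}$ and let $D(p)$ be the set that is the unique maximizer for $p+\eta\zeta$ for all small $\eta>0$. It is also a maximizer for $p$.

\begin{algorithm}[htbp]
\caption{Staged search with price lists}
\label{alg:policy}
\begin{algorithmic}[1]
\State Set each $p_i$ to the largest price on arm $i$'s list
\While{some $i\in D(p)$ has not accepted}
  \State Call the smallest such $i$ at price $p_i$
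  \State If it refuses, lower $p_i$ to its next price, or to $-1$ if none remains
\EndWhile
\State Keep $D(p)$
\end{algorithmic}
\end{algorithm}

An arm with $p_i=-1$ is not in $D(p)$, so each arm is called at most $k$ times. Let $b_i$ be the largest listed price not exceeding $Z_i$, or $-1$ if there is none. Put
\begin{equation}
X_i=Z_i\one\{Z_i\ge q_i\}.
\label{eq:X}
\end{equation}

\begin{lemma}[Rounding loss]\label{lem:rounding}
In Algorithm~\ref{alg:policy} the set of arms that accept is $I=D(b)$. Almost surely,
\[
f(X)-g(I)-Z(I)\le\sum_i(Z_i-b_i)\,\one\{Z_i\ge q_i,\ b_i<\tau_i(X)\le Z_i\}.
\]
\end{lemma}
\begin{proof}
For small $\eta$, we have $j\in D(p)$ exactly when $p_j+\eta\zeta_j>\tau_j(p+\eta\zeta)$. By Proposition~\ref{prop:threshold}, an arm that has accepted stays in $D(p)$ while other prices fall. At termination, therefore, $I=D(p)$. Also $p\ge b$, with equality on $I$. Lowering coordinates outside a unique maximizer preserves it, so $I=D(b)$.

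Choose a maximizer $O$ for $X$ that contains no arm with $X_i=0$. Since $I$ is a maximizer for $b$, and $X=Z$ on $O\cup I$,
\[
f(X)-g(I)-Z(I)\le(Z-b)(O)-(Z-b)(I)\le\sum_{i\in O\setminus I}(Z_i-b_i).
\]
Let $i\in O\setminus I$. Then $Z_i\ge q_i$ and $\tau_i(X)\le Z_i$. Almost surely $b_j<X_j$ for every $j$. Hence, for small $\eta$, $b_i<b_i+\eta\zeta_i\le\tau_i(b+\eta\zeta)\le\tau_i(X)$.
\end{proof}

The thresholds in this bound depend on the price lists only through their cutoffs. Once the cutoffs are fixed, each list can be designed separately.

\subsection{Threshold budgets}

The next lemma provides the quantities against which rounding losses will be charged. In part (iii), a kept arm is charged, at every level above its own value, the odds that its threshold exceeds that level. These odds are unbounded, yet the total charge is at most the optimal value.

\begin{lemma}[Threshold budgets]\label{lem:budget}
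Let $X$ be any bounded nonnegative random vector. Put $F_i(t)=\Prob(\tau_i(X)\le t)$ and $Q_i(\delta)=\min\{t\ge0:F_i(t)\ge\delta\}$ for $0\le\delta\le1$. Each of the following is at most $\E f(X)$:
\begin{enumerate}
\item[(i)] $\displaystyle\sum_i\E(X_i-\tau_i(X))^+$;
\item[(ii)] $\displaystyle\int_0^1f(Q(\delta))\,d\delta$;
\item[(iii)] $\displaystyle\sum_i\E\Bigl[\one\{X_i>\tau_i(X)\}\int_{X_i}^\infty\frac{1-F_i(t)}{F_i(t)}\,dt\Bigr]$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), raise the coordinates from $0$ to $X$ one at a time. By \eqref{eq:kink} and monotonicity of $\tau_i$, step $i$ increases $f$ by at least $(X_i-\tau_i(X))^+$.

For the other parts, write $\vee$ for the coordinatewise maximum and put
\[
\psi(\delta)=f(Q(\delta)),\qquad\Psi(\delta)=\int_0^\delta\psi,\qquad
\Gamma(\delta)=\E f(X\vee Q(\delta))-\E f(X).
\]
The function $\psi$ is nondecreasing, and $\psi(0)=\Gamma(0)=0$.

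Fix $\delta'<\delta$ and raise a deterministic vector $p$ from $Q(\delta')$ to $Q(\delta)$, one coordinate at a time. While $p_i$ rises, $f(p)$ grows at rate $\one\{p_i>\tau_i(p)\}$. By Proposition~\ref{prop:threshold}, $f(X\vee p)$ grows at rate at most
\[
\one\{p_i>\tau_i(X\vee p)\}\le\one\{p_i>\tau_i(p)\}\,\one\{p_i>\tau_i(X)\}.
\]
The last factor has expectation at most $\delta$ when $p_i<Q_i(\delta)$. Therefore
\[
\Gamma(\delta)-\Gamma(\delta')\le\delta\,[\psi(\delta)-\psi(\delta')].
\]
Summing over finer and finer partitions of $[0,\delta]$ gives
\begin{equation}
\Gamma(\delta)\le\delta\psi(\delta)-\Psi(\delta).
\label{eq:gamma}
\end{equation}
Since $f$ is nondecreasing, $\psi(1)\le\E f(X)+\Gamma(1)$. Together with \eqref{eq:gamma} at $\delta=1$, this gives $\Psi(1)\le\E f(X)$, which is (ii).

Evaluating a maximizer for $X$ at $X\vee Q(\delta)$ shows that
\[
\sum_i\E\bigl[\one\{X_i>\tau_i(X)\}(Q_i(\delta)-X_i)^+\bigr]\le\Gamma(\delta).
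\]
Integrate against $d\delta/\delta^2$ over $(0,1]$. For $t\ge0$ we have $Q_i(\delta)>t$ exactly when $\delta>F_i(t)$, so the left side becomes (iii) by Tonelli's theorem. By \eqref{eq:gamma}, the right side is at most
$\int_0^1(\Psi(\delta)/\delta)'\,d\delta\le\Psi(1)\le\E f(X)$.
\end{proof}

For matroids we will use zero cutoffs. In general we discard the values at which an arm is unlikely to be kept. This can be done for all arms at once, although discarding values of one arm makes the others more useful.

\begin{lemma}[Cutoffs]\label{lem:cutoff}
Let $0<\delta<1$ and $q_i=\min\{t\ge0:\Prob(\tau_i(Z^+)\le t)\ge\delta\}$. Then $X$ in \eqref{eq:X} satisfies
\[
\E f(Z)-\E f(X)\le\frac{\delta}{1-\delta}\,\E f(Z),\qquad\Prob(\tau_i(X)\le q_i)\ge\delta.
\]
\end{lemma}
\begin{proof}
The second claim follows from $X\le Z^+$. For the first, Lemma~\ref{lem:budget}(ii), applied to $Z^+$, gives $(1-\delta)f(q)\le\E f(Z)$.

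Choose $q'$ with $q_i'<q_i$ for all $i$ and with all finite values $g(A)+q'(A)$ distinct. Except for finitely many $t$, the vector $q'-t\one$ has a unique maximizer $B_t$, and $\int_0^\infty|B_t|\,dt=f(q')$. Let $R=\{i:Z_i^+<q_i'\}$, and let $X'$ be $Z^+$ with the coordinates in $R$ set to zero. For $t\ge0$ define
\[
p_i(t)=q_i'-t\quad(i\in R),\qquad p_i(t)=Z_i^+\quad(i\notin R).
\]
Then $f(p(0))\ge f(Z)$, and $f(p(t))=f(X')$ for large $t$. For almost every $t$, the rate of decrease of $f(p(t))$ is $|A\cap R|$, where $A$ is any maximizer for $p(t)$.

Let $i\in A\cap R$, so that $\tau_i(p(t))\le q_i'-t$. We apply Proposition~\ref{prop:threshold} twice. From $q'-t\one\le p(t)$ we get $i\in B_t$. From $Z^+\le p(t)+t\one$ we get $\tau_i(Z^+)\le q_i'$. Hence
\[
f(Z)-f(X')\le\int_0^\infty\sum_{i\in B_t}\one\{\tau_i(Z^+)\le q_i'\}\,dt.
\]
The sets $B_t$ are deterministic and each indicator has mean at most $\delta$. The right side thus has mean at most $\delta f(q')\le\delta f(q)$. Let $q'\uparrow q$, so that $X'\to X$, and use bounded convergence.
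\end{proof}

\subsection{Choice of prices and the guarantee}

Put $\omega=\pi/k$. In the matroid case take $q_i=0$. In the general case take the cutoffs of Lemma~\ref{lem:cutoff} with $\delta=3\omega^2$; here we may assume $16\omega^2<1$, since otherwise the guarantee is trivial. With $X$ as in \eqref{eq:X}, define
\[
F_i(t)=\Prob(\tau_i(X)\le t),\qquad w_i=\Prob(X_i>\tau_i(X)),\qquad
U_i(t)=\Prob(X_i\le t\mid X_i>\tau_i(X)).
\]
An arm with $w_i=0$ contributes nothing to the bound in Lemma~\ref{lem:rounding}. Give it the single price $q_i$ and omit it below. For the others, $Z_i$ is atomless and independent of $\tau_i(X)$. So $U_i$ is continuous, $U_i(q_i)=0$, and
\begin{equation}
w_i\,dU_i(z)=F_i(z)\,\Prob(Z_i\in dz)\qquad\text{on }[q_i,\infty).
\label{eq:density}
\end{equation}
Set $y_i=U_i$ in the matroid case and $y_i=\sqrt{U_i}$ in the general case. The prices of arm $i$ are
\begin{equation}
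r_{ij}=\min\Bigl\{t\ge q_i:\ \arcsin\sqrt{y_i(t)}+\arcsin\sqrt{F_i(t)}\ge j\omega\Bigr\},\qquad j=0,\ldots,k-1.
\label{eq:prices}
\end{equation}
The sum of the angles is nondecreasing, right-continuous and eventually equal to $\pi$. Thus the minima exist and $r_{i0}=q_i$. The prices divide $[q_i,\infty)$ into intervals $[l,u)$, on each of which the sum varies by at most $\omega$.

\begin{lemma}[Two angles]\label{lem:angles}
Let $0\le\alpha\le\alpha+a\le\pi/2$ and $0\le\beta-d\le\beta\le\pi/2$ with $\beta>0$. Put $y=\sin^2\alpha$. Then
\[
\bigl[\sin^2(\alpha+a)-y\bigr]\Bigl[1-\frac{\sin^2(\beta-d)}{\sin^2\beta}\Bigr]
\le(a^2+d^2)(1-y)+4ad\cot\beta\,\sqrt{y(1-y)}.
\]
\end{lemma}
\begin{proof}
The first factor equals $\sin^2a\cos2\alpha+\sin a\cos a\sin2\alpha$. It is at most $a^2(1-y)+2a\sqrt{y(1-y)}$ and lies in $[0,1-y]$. We can therefore write it as $A_1+A_2$ with
\[
0\le A_1\le a^2(1-y),\qquad0\le A_2\le\min\{1-y,\ 2a\sqrt{y(1-y)}\}.
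\]
The second factor equals $1-(\cos d-\cot\beta\sin d)^2$, which is at most $\min\{1,d^2+2d\cot\beta\}$. The product is at most $A_1+A_2d^2+2A_2d\cot\beta$, and the claim follows.
\end{proof}

\begin{theorem}[Inverse-square loss]\label{thm:main}
Under Assumption~\ref{assm:gs}, $V^\star=\E f(Z)$, and for every $k\ge1$,
\[
V_k\ge\Bigl(1-\frac{16\pi^2}{k^2}\Bigr)V^\star.
\]
In the matroid case, $\displaystyle V_k\ge\Bigl(1-\frac{3\pi^2}{2k^2}\Bigr)V^\star$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:policy} with the prices \eqref{eq:prices}. We prove both bounds with $\E f(Z)$ in place of $V^\star$. This suffices: $V_k\le V^\star\le\E f(Z)$ by Lemma~\ref{lem:calls}, and letting $k\to\infty$ gives the value formula.

\emph{1. The loss at one level.}
In Lemma~\ref{lem:rounding}, write $Z_i-b_i$ as $\int\one\{b_i\le t<Z_i\}\,dt$. Together with Lemma~\ref{lem:calls}, this gives
\begin{equation}
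\E f(X)-V_k\le\sum_i\int_{q_i}^\infty\ell_i(t)\,dt,\qquad
\ell_i(t)=\int_{(t,u)}\bigl(F_i(z)-F_i(l)\bigr)\Prob(Z_i\in dz),
\label{eq:levels}
\end{equation}
where $[l,u)$ is the interval of arm $i$ that contains $t$.

Fix $i$ and $t$, and drop the subscript. If $F(u-)=0$ then $\ell(t)=0$. Otherwise \eqref{eq:density} yields
\begin{equation}
\ell(t)\le w\,[U(u)-U(t)]\,P,\qquad P=1-F(l)/F(u-).
\label{eq:cell}
\end{equation}
Write $y=y(t)=\sin^2\alpha$, $\bar y=y(u)=\sin^2(\alpha+a)$, $F(u-)=\sin^2\beta$ and $F(l)=\sin^2(\beta-d)$. Put $\gamma=\cot\beta$. By \eqref{eq:prices}, $a+d\le\omega$, and Lemma~\ref{lem:angles} gives
\begin{equation}
(\bar y-y)P\le(a^2+d^2)(1-y)+4ad\,\gamma\sqrt{y(1-y)}.
\label{eq:angles}
\end{equation}
Define $J(t)=U(t)(1-F(t))/F(t)$. When $F(t)=0$ we have $U(t)=0$ by \eqref{eq:density}, and we set $J(t)=0$. Since $F(t)\le F(u-)$, we have $U(t)\gamma^2\le J(t)$. Lemma~\ref{lem:budget}(iii) and Tonelli's theorem give
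\begin{equation}
\sum_iw_i\int_{q_i}^\infty J_i(t)\,dt\le\E f(X).
\label{eq:J}
\end{equation}

\emph{2. Matroids.}
Here $y=U(t)$ and $f(X)=f(Z)$. Substitute $2\gamma\sqrt{y(1-y)}\le1-y+y\gamma^2$ in \eqref{eq:angles} and use $2ad\le\omega^2/2$. This gives
\[
\ell(t)\le w\,\omega^2\bigl[1-U(t)+\tfrac12J(t)\bigr].
\]
The arms with $X_i>\tau_i(X)$ lie in every maximizer for $X$, on which $g$ vanishes. Therefore
\[
\sum_iw_i\int_0^\infty(1-U_i(t))\,dt=\E\sum_iX_i\one\{X_i>\tau_i(X)\}\le\E f(X).
\]
With \eqref{eq:levels} and \eqref{eq:J}, the loss is at most $\frac32\omega^2\,\E f(Z)$.

\emph{3. Gross substitutes.}
The last display can now fail, because $g$ may cancel most of the kept values. We use instead
\[
B(t)=F(t)(1-U(t))+J(t).
\]
We have $w_i(1-U_i(t))\le\Prob(X_i>t)$, and independence gives $\int_0^\infty F_i(t)\Prob(X_i>t)\,dt=\E(X_i-\tau_i(X))^+$. So Lemma~\ref{lem:budget}(i) and \eqref{eq:J} imply
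\begin{equation}
\sum_iw_i\int_{q_i}^\infty B_i(t)\,dt\le2\,\E f(X).
\label{eq:B}
\end{equation}

Abbreviate $F=F(t)$ and $B=B(t)$. Here $U(t)=y^2$, and $F\ge3\omega^2$ by Lemma~\ref{lem:cutoff}. We have $y\gamma\le\sqrt B$. Also, by the inequality of arithmetic and geometric means,
\begin{align*}
y(1-y)&=y(1-y)F+y(1-y)(1-F)\\
&\le y(1-y)F+\frac{F(1-y)^2}2+\frac{y^2(1-F)^2}{2F}\le\frac B2.
\end{align*}
Finally, $\sqrt{\bar y}\le\sqrt y+\omega$.

If $y\ge\omega^2$, then $\bar y+y\le5y$. Both $a^2+d^2$ and $4ad$ are at most $\omega^2$, so \eqref{eq:angles} gives
\[
(\bar y^2-y^2)P\le5\omega^2\bigl[y(1-y)+y\gamma\sqrt{y(1-y)}\bigr]
\le5\Bigl(\frac12+\frac1{\sqrt2}\Bigr)\omega^2B\le6.1\,\omega^2B.
\]
If $y<\omega^2$, then $\bar y^2-y^2\le(\sqrt y+\omega)^4-y^2\le15\omega^4$, while $B\ge3\omega^2(1-\omega^4)$. As $\omega^2<1/16$, the same bound $6.1\,\omega^2B$ holds.

Thus $\ell(t)\le6.1\,\omega^2wB(t)$ by \eqref{eq:cell}. Combining \eqref{eq:levels}, \eqref{eq:B} and Lemma~\ref{lem:cutoff},
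\[
\E f(Z)-V_k\le\Bigl(12.2+\frac3{1-3/16}\Bigr)\omega^2\,\E f(Z)\le16\,\omega^2\,\E f(Z).\qedhere
\]
\end{proof}

\paragraph{Auctions with few bids.}
After Lemma~\ref{lem:calls}, the argument uses only that the $Z_i$ are independent, bounded and atomless. Read $Z_i$ as a bidder's value and $-g$ as the seller's cost of serving a set. Each bidder reports $b_i$, one of $k+1$ messages, and the seller serves $D(b)$. The proof shows that this achieves the stated fractions of the optimal expected welfare, for any number of bidders.

\section{Limits: Rate and Substitutability}
\label{sec:limits}

The exponent in Theorem~\ref{thm:main} cannot be improved, even when one arm is kept and readings carry no information about later readings. The construction is a ladder version of the uniform example of \citet{blumrosen2007}.

\begin{proposition}[Optimality of the exponent]\label{prop:rate}
For every $k\ge1$ there is an instance with two identical arms, independent collectable readings in $\{0,1\}$ and at most one arm kept, in which $V^\star>0$ and
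\[
V_k\le\Bigl(1-\frac1{5(2k+1)^2}\Bigr)V^\star.
\]
\end{proposition}
\begin{proof}
Each arm has $n=3(2k+1)$ stages. Stage $t$ reads one with probability $p_t=1/(n-t+1)$ and costs $p_tt/n$. The stage $T_i$ of arm $i$'s first one is then uniform on $\{1,\ldots,n\}$.

It suffices to consider deterministic policies that stop at the first one. Such a policy is a fixed sequence of advances. An advance to stage $t$, if reached, has expected net gain $p_t(1-t/n)\ge0$. The utility is therefore the expectation of $1-T_i/n$ for the arm that first reads one, counted as zero if none does. Alternating the arms is optimal, and $0<V^\star=\E\max_i(1-T_i/n)\le2/3$.

A sequence with at most $2k$ visits can be completed, without lowering its utility, to one with all $2n$ advances and at most $2k+1$ visits. Its loss is $n^{-3}$ times the sum of $|t_1-t_2|$ over the pairs of stages, one from each arm, in which the larger is scheduled first.

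Track the lead of arm 1 over arm 2. A step between leads $e$ and $e+1$ contributes $e(e+1)/2$ to the sum if it moves away from zero, and nothing otherwise. The lead starts and ends at zero, so we may instead charge $e(e+1)/4$ in both directions. A visit of length $L$ uses $L$ consecutive values of $e$. As $e(e+1)=(e+\frac12)^2-\frac14$, it is charged at least
\[
\frac14\Bigl(\frac{L^3-L}{12}-\frac L4\Bigr)=\frac{L^3-4L}{48}.
\]
The lengths sum to $2n$. By convexity the loss is at least $\frac16[(2k+1)^{-2}-n^{-2}]=\frac4{27}(2k+1)^{-2}$. This is at least $\frac29(2k+1)^{-2}V^\star$.
\end{proof}

We now drop Assumption~\ref{assm:gs}. Partition the arms into groups of size $m$, and let $g(A)$ be minus the number of pairs in $A$ that come from different groups. This function is submodular, being a sum of pairwise penalties.

\begin{theorem}[No bound for submodular values]\label{thm:groups}
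For all $k\ge1$, $m\ge2$ and $0<\varepsilon<1$, there is an instance with this $g$ and independent identical arms in which
\[
V^\star\ge m-\varepsilon\qquad\text{and}\qquad V_k\le1.
\]
The same holds if $g$ is zero on subsets of groups and $-\infty$ elsewhere.
\end{theorem}
\begin{proof}
Each arm has $T=2k+1$ stages. Stage $j$ costs $c_j$ and runs an independent test, passed with probability $p_j$. Its reading is one if all tests so far were passed, and zero otherwise. Only stage $T$ is collectable. Starting from $p_T=1$, define backward
\[
n_j=\prod_{l\ge j}p_l^{-m},\qquad c_j=\frac{\varepsilon}{2mTn_j},\qquad p_{j-1}=\frac{c_j}{m^2}\quad(j\ge2\text{ for the last}).
\]
Under either choice of $g$, $f(M)$ is the largest number of collected ones in a single group. Indeed, if a set meets two groups, deleting any arm removes a penalized pair and loses at most one unit of reward.

Without a visit limit, process the groups in turn. Advance all members of the current group one stage at a time, discard the group after any failure, and stop when a whole group has passed every test. The expected number of groups that enter stage $j$ is at most $n_j$. The expected cost is thus at most $\sum_jmc_jn_j=\varepsilon/2$. With enough groups the search succeeds with probability at least $1-\varepsilon/(2m)$, so $V^\star\ge m-\varepsilon$.

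Now take a policy with at most $k$ visits per arm, and draw all test outcomes in advance. Call an advance to stage $j\ge2$ \emph{premature} if another member of the group has not yet run test $j-1$ but would pass it. Given the history, this has probability at most $mp_{j-1}=c_j/m$. Summing over the advances, some advance is premature with probability at most $\E K/m$.

Suppose none is premature, and two arms $i,i'$ of one group both finish with reading one. For $2\le j\le T-1$, arm $i'$ must run stage $j$ after $i$ runs stage $j-1$ and before $i$ runs stage $j+1$. Each visit to $i$ then has at most two advances. Completing $2k+1$ stages takes at least $k+1$ visits, a contradiction. So $f(M)\le1$ unless some advance is premature, and the utility is at most $1+(m-1)\E K/m-\E K\le1$.
\end{proof}

For $m=2$ the hard constraint is given by two knapsack constraints of capacity one. Give the arms of each group the sizes $(x,1-x)$ and $(1-x,x)$, with a different $x\in(0,\frac12)$ for each group. Under two resource budgets, then, no fixed number of visits guarantees more than half the optimum, even when at most two arms can be kept.

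\section{Conclusion}
\label{sec:conclusion}

When kept results are gross substitutes, $\Theta(\varepsilon^{-1/2})$ visits per candidate are necessary and sufficient in the worst case to retain a fraction $1-\varepsilon$ of the optimal utility. The number does not grow with the pool, the ladders or the number of results kept. For submodular values no such number exists.

The constants are not claimed to be sharp, and for small $k$ the known one-visit guarantees are stronger. The prices require the laws of the covered calls and their thresholds; we have not analyzed the cost of estimating them. Independence across arms is assumed throughout. Whether a bounded number of visits suffices for relative loss $\varepsilon$ under bipartite matching constraints, or under a single knapsack constraint, remains open.

\end{document}
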